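# On the optimality of Bernstein's inequality for Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary Hawkes process whose reproduction measure is continuous with bounded support, and the integral over $[0,T]$ of a centred sliding window function with an exponential moment. At confidence level $1-e^{-u}$, the Bernstein inequality of Reynaud-Bouret and Roy contains a term $u^2$ where independent variables would give $u$. We show that an explicit singular reproduction measure attains this term. For every piecewise monotone reproduction function, and for $u$ between a constant and $T$, we determine the worst deviation up to constants. It is $\sqrt{Tu}+uR(u)$, where $R$ is explicit and is governed by the singularities of the function at positive delays. Every speed $T^{\kappa}$ with $1/2\le\kappa<1$ is the exact worst-case speed of large deviations for some reproduction measure.

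*Mathematics Subject Classification:* 60G55, 60E15, 60F10.

*Key words and phrases:* Hawkes processes, exponential inequalities, lower bounds, ergodic theorem.

## Introduction

Reynaud-Bouret & Roy (2006) obtained non asymptotic versions of the ergodic theorem for Hawkes processes by cutting time into almost independent blocks. For a horizon $T$ and a failure probability $e^{-u}$, the blocks have length of order $u+\log T$, and this length appears as a loss in their inequalities. For bounded functions the loss has since been removed (Costa, Graham, Marsalle & Tran 2020). We study their Bernstein inequality, which covers unbounded functions. In that setting part of the loss is real, and for a large class of reproduction measures we find its exact order.

### The model

Let $\lambda>0$, and let $\mu$ be a measure without atoms on $[0,A]$, of mass $p\in(0,1)$. Ancestors arrive on $\mathbb R$ as a Poisson process of rate $\lambda$. Each point $x$, ancestor or not, independently has children at the points of a Poisson process of intensity $\mu(\cdot-x)$. The set $N$ of all points is the stationary Hawkes process (Hawkes & Oakes 1974). When $\mu(dt)=h(t)dt$, we call $h$ the reproduction function.

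The *delay* $\sigma_y$ of a point $y$ is its distance to its parent. Let $\mathcal F_t$ be generated by the points before $t$ and their parent relations. Given $\mathcal F_t$, the points of $[t,\infty)$ that are ancestors or have a parent before $t$ form a Poisson process of intensity $\lambda ds+\sum_{x\in N,\,x<t}\mu(ds-x)$, and they start independent clusters.

The size $W$ of a cluster has a law depending only on $p$, and $\mathbb E(e^{zW})<\infty$ for $z<p-\log p-1$ (Reynaud-Bouret & Roy 2006, Section 1.1). The length $H$ of the cluster is at most $AW$. The variance formula for Poisson integrals and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\Big(\int\varphi\,dN\Big)\le\lambda\,\mathbb E(W^2)\int\varphi^2 .\tag{0.1}$$
Now give weight $1$ to each ancestor, and to every other point a nonnegative weight depending on its delay. Let $\widetilde W$ be the total weight of a cluster and $\widetilde N(I)$ the total weight in an interval $I$. A cluster meets $I$ only if its ancestor lies in an interval of length $|I|+H$. The exponential formula therefore gives, for $z>0$,
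$$\log\mathbb E\big(e^{z\widetilde N(I)}\big)\le\lambda\,\mathbb E\big[(|I|+H)(e^{z\widetilde W}-1)\big].\tag{0.2}$$

### The worst deviation

Fix $a>0$. For a measurable function $f$ of $N_{|[-a,0)}$, write
$$S_T(f)=\int_0^Tf\circ\theta_s\,ds,$$
where $\theta_s$ is the time shift. Let $\mathcal B$ be the class of such functions with $\mathbb E(f)=0$ and $\mathbb E(e^{|f|})\le2$. We study
$$\mathcal D(T,u)=\inf\big\{x:\ \mathbb P(S_T(f)>x)\le e^{-u}\text{ for all }f\in\mathcal B\big\}.$$

The positive constants $c$ and $K$ may change from line to line. They may depend on $\lambda,\mu,A,a$, but never on $f,T,u$. The sign $\asymp$ means equality up to such constants. By Jensen's inequality, if $\mathbb E(e^{c|g|})\le K$ for a window function $g$, then $(g-\mathbb E g)/K'\in\mathcal B$ for some $K'$ depending only on $c$ and $K$.

Functions in $\mathcal B$ satisfy $\mathbb E|f|^n\le n!$. Hence Proposition 3.3(2) of Reynaud-Bouret & Roy (2006) gives, for $u$ large and $u\le cT$,
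$$\mathcal D(T,u)\le K\Big(\sqrt{Tu(u+\log T)}+u(u+\log T)\Big).\tag{0.3}$$
For a sum of $T$ independent variables the bound would be $K(\sqrt{Tu}+u)$.

If $\mu$ has a density $h$, we put, for $u\ge1$,
$$\ell(t)=\log^+\big(t\,h(t)\big),\qquad R(u)=\max\Big(1,\ \sup_{0<s\le u}\frac{s}{1-\log\mu(\ell\ge s)}\Big).$$
If $\mu$ has no density, we put $R(u)=u$. In both cases $R$ is nondecreasing and
$$1\le R(u)\le u,\qquad R(ku)\le kR(u)\quad(k\ge1).\tag{0.4}$$

**Theorem 0.1.** *Assume one of the following.*

*(a) The measure $\mu$ has a density, possibly unbounded, which is piecewise monotone with finitely many pieces.*

*(b) We have $\mu\ge\nu$ for a nonzero positive measure $\nu$ such that $\limsup_{\xi\to\infty}|\int e^{2i\pi\xi t}\nu(dt)|=\nu(\mathbb R)$.*

*Then there is $u_0$ such that, for all $u_0\le u\le T$,*
$$\mathcal D(T,u)\asymp\sqrt{Tu}+uR(u).$$
*In case (b), $R(u)=u$.*

The lower bound comes from pairs of points. Two ancestors may be born at a very unlikely distance from each other. If $\mu$ is concentrated enough, their descendants can keep this distance for many generations at little further cost.

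### Earlier work

The block method was extended to multivariate processes by Hansen, Reynaud-Bouret & Rivoirard (2015), and to nonlinear ones by Davis & Kresin (2026), for functions controlled by a power of the number of points. The regeneration bounds of Costa et al. (2020) and Graham (2021) concern bounded functions.

General inequalities for geometrically mixing sequences (Merlevède, Peligrad & Rio 2011) and geometrically ergodic Markov chains (Adamczak & Bednorz 2015) give tails of the form $e^{-c\sqrt x}$ for sums of variables with exponential tails. This corresponds to the term $u^2$. Specially built Markov chains show that the independent bounds can fail under geometric ergodicity (Adamczak 2008, Section 3.3; Dedecker & Gouëzel 2015). The idea of using a rare state in which the process lingers is familiar from such examples. We know of no published lower bound of this kind for Hawkes processes.

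The first section proves a lower bound and the second an upper bound, both valid for every $\mu$. The third shows that they agree under (a) or (b), and gives applications.

## 1 Study of two lines of descent

Fix $0<\delta\le\min(a,A)/2$, and let $\mu_\delta$ be the restriction of $\mu$ to $[\delta,A]$. In this section all constants depend only on $\lambda,p,A,a,\delta$.

### 1.1 Persistence of a rare distance

For a Borel set $E\subset[0,a/4]$ of Lebesgue measure $|E|>0$, let
$$\gamma(E)=\frac1{|E|}\int_E\iint\mathbb 1_E(x+t'-t)\,\mu_\delta(dt)\mu_\delta(dt')\,dx=\frac{\|\mu_\delta*\mathbb 1_E\|_2^2}{|E|}\le1 .$$

**Proposition 1.1.** *There is an event $\Omega_E$, depending only on $N_{|[-a,0)}$, such that $\mathbb P(\Omega_E)\le K|E|$ and, for all integers $n\ge0$ and all $T\ge nA+2a$,*
$$\mathbb P\big(S_T(\mathbb 1_{\Omega_E})\ge(n+1)\delta\big)\ge c\,|E|\,\big(e^{-2}\gamma(E)\big)^n.$$

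*Proof.* For $d\in(0,a/4]$, count the pairs $x,y\in N\cap[-a,0)$ with $y-x\in E+d$. The expectation of this count, averaged over $d$, is at most $(4/a)|E|\,\mathbb E[N([-a,0))^2]$. By (0.1), we can therefore fix $d$ for which the expectation is at most $K|E|$. Let $\Omega_E$ be the event that such a pair exists. Note that $E+d\subset(0,a/2]$.

Consider the following event.

- There are exactly two ancestors $x_0<y_0$ in $[0,a]$, and $x_0\le a/2$.
- For $0\le i<n$, the points $x_i$ and $y_i$ have exactly one child each, denoted $x_{i+1}$ and $y_{i+1}$, with delays at least $\delta$.
- For $0\le i\le n$, we have $y_i-x_i\in E+d$.

A point has exactly one child, with delay in $dt$, with probability $e^{-p}\mu(dt)$. So the event has probability
$$\tfrac a2\,\lambda^2e^{-\lambda a}\,e^{-2pn}\,\langle\mathbb 1_E,Q^n\mathbb 1_E\rangle,$$
where $Q$ acts on square integrable functions vanishing outside $E$ by
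$$Qg(x)=\mathbb 1_E(x)\iint g(x+t'-t)\,\mu_\delta(dt)\mu_\delta(dt').$$
Since $\langle g_1,Qg_2\rangle=\langle\mu_\delta*g_1,\mu_\delta*g_2\rangle$, the operator $Q$ is self-adjoint and nonnegative. Jensen's inequality for its spectral measure gives $\langle\mathbb 1_E,Q^n\mathbb 1_E\rangle\ge|E|\gamma(E)^n$.

On this event, $x_i$ and $y_i$ both lie in $[s-a,s)$ whenever $s\in(x_i+a/2,\ x_i+a/2+\delta]$. These $n+1$ intervals are disjoint and contained in $[0,T]$. ∎

Bounding a survival probability from below by a Rayleigh quotient is a classical step in the study of Markov chains; see for instance Goel, Montenegro & Tetali (2006).

### 1.2 Application to the deviations

For integers $j\ge1$, let $\gamma_j$ be the supremum of $\gamma(E)$ over the sets with $e^{-j-1}<|E|\le e^{-j}$, with $\gamma_j=0$ if there is no such set. Put
$$w_j=1-\log\gamma_j\in[1,\infty],\qquad r(u)=\max\Big(1,\ \max_{1\le j\le u}\frac j{w_j}\Big).$$
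If $\gamma_j>0$, choose such a set with $\gamma(E)\ge\gamma_j/e$, and call $\Omega_j$ the corresponding event. Otherwise let $\Omega_j=\emptyset$. Then $\mathbb P(\Omega_j)\le Ke^{-j}$.

Suppose that $r(v)>1$, and let $j\le v$ attain the maximum defining $r(v)$. We apply Proposition 1.1 with $n=\lfloor v/w_j\rfloor$. Since $e^{-2}\gamma(E)\ge e^{-3w_j}$, we get
$$\mathbb P\big(S_T(j\mathbb 1_{\Omega_j})\ge\delta\,v\,r(v)\big)\ge c\,e^{-4v}\qquad\text{for all }T\ge Av+2a.\tag{1.1}$$

**Theorem 1.2.** *There are $c$ and $u_0$, depending only on $\lambda,p,A,a,\delta$, such that for all $u_0\le u\le T$,*
$$\mathcal D(T,u)\ge c\big(\sqrt{Tu}+u\,r(cu)\big).$$

*Proof.* We start with the first term. Let $f_0$ be the count $N([-a,0))$ minus its mean. By (0.2), $f_0/K\in\mathcal B$. The number $M$ of childless ancestors in $[0,T-a]$ is a Poisson variable of mean $m=\lambda e^{-p}(T-a)$, independent of the other clusters. Thus
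$$S_T(f_0)=a(M-m)+S',$$
where $S'$ is centred and independent of $M$. By (0.1), its variance is at most $KT$.

For $m\ge1$ and $0\le x\le m$, Stirling's formula, summed over the integers of $[m+x,\ m+x+\sqrt m]$, gives $\mathbb P(M\ge m+x)\ge ce^{-x^2/m}$. Take $x=\varepsilon\sqrt{Tu}$, where the constant $\varepsilon$ is small enough that $x\le m$ and $x^2/m\le u/2$. With Chebyshev's inequality for $S'$, we obtain
$$\mathbb P\big(S_T(f_0)\ge a\varepsilon\sqrt{Tu}-K\sqrt T\big)\ge ce^{-u/2}.$$
For $u_0$ large, this proves $\mathcal D(T,u)\ge c\sqrt{Tu}$.

For the second term, let $v=u\min(1/5,1/(2A))$ and $r=r(v)$. For $u_0$ large, we have $T\ge Av+2a$, and the right side of (1.1) exceeds $e^{-u}$. Let $r_0>1$ be a constant to be chosen. If $r\le r_0$ or $T\ge ur^2$, then $\sqrt{Tu}\ge ur/r_0$ and we are done.

Otherwise, take $j$ as in (1.1). Since $r\le j$,
$$\mathbb E\,S_T(j\mathbb 1_{\Omega_j})\le KTje^{-j}\le Kuj^3e^{-j}\le K'u.$$
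For $r_0$ large, this is at most $\delta vr/2$. Moreover $\mathbb E\exp(j\mathbb 1_{\Omega_j})\le K$, so $j(\mathbb 1_{\Omega_j}-\mathbb P(\Omega_j))/K''$ belongs to $\mathcal B$. Hence (1.1) gives $\mathcal D(T,u)\ge cur$. ∎

## 2 An upper bound for the deviations

The function $R$ does not depend on the unit of time. Changing this unit, and enlarging $a$ or $A$, we assume in this section that $a=A=1$.

### 2.1 Influence of the past on one window

Assume that $\mu$ has a density $h$. Put $\ell_y=\ell(\sigma_y)$, with $\ell_y=0$ for ancestors. We compare the conditional law of a window with its stationary law.

**Proposition 2.1.** *There is a constant $K_1\ge3$ such that, with*
$$Z=\sum_{y\in N\cap[-3,0)}(K_1+\ell_y),$$
*every nonnegative measurable function $G$ of $N_{|[0,2)}$ satisfies*
$$\mathbb E\big(Ge^{-Z}\mid\mathcal F_{-2}\big)\le K_1\,\mathbb E(G).$$

*Proof.* Call a point *old* if the ancestor of its cluster lies before $-2$. Let $N^o$ be the set of old points. The other clusters are independent of the old ones and of $\mathcal F_{-2}$. For a configuration $\eta$, put
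$$\widetilde G(\eta)=\mathbb E\,G\big((N-N^o+\eta)_{|[0,2)}\big),$$
so that $\mathbb E(G)=\mathbb E\,\widetilde G(N^o)$. With $C_1,C_2,\dots$ independent clusters started at $0$, define
$$I_0=\widetilde G(\emptyset),\qquad I_k=\int_{[-2,0)^k}\mathbb E\,\widetilde G\Big(\bigcup_{i\le k}(y_i+C_i)\Big)\,dy_1\cdots dy_k.$$

*Step 1: we show that $I_k\le K^{k+1}\mathbb E(G)$.* Producing the $y_i$ as ancestors would lose a factor $k!$, so we produce them from a single cluster.

The function $(h\wedge1)^{*2}$ is continuous and is positive on some interval. Its convolution powers are continuous and positive on arbitrarily long intervals. Hence there are an integer $b$, a number $L>2$ and $c_0\in(0,1]$ such that $h^{*b}\ge c_0$ on $[L-2,L+2]$. Let $J_i=[-2,0)-iL$.

With probability at least $e^{-\lambda\mathbb E(H)}$, no old cluster reaches $[0,\infty)$. This settles the case $k=0$. For $k\ge1$, with probability at least $2\lambda e^{-2\lambda}e^{-\lambda\mathbb E(H)}$, there is exactly one ancestor in $J_k$ and no other old cluster reaches $[0,\infty)$. We condition on this event and on the position of that ancestor.

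Fix an ordered tree with $\lceil k/2^i\rceil$ nodes at level $i$, for $0\le i\le k$, in which each node of level $i+1$ has one or two children at level $i$. It has one node at level $k$, it has $k$ leaves, and it has at most $3k$ edges. Replace each edge by a path of $b$ edges.

Order siblings in the cluster at random. With probability at least $(e^{-p}p^2/2)^{3kb}$, its genealogy coincides with the subdivided tree down to the leaves. Given this, the leaves start independent clusters, and the displacements along the paths are independent with density $h^{*b}/p^b$.

The joint density of the positions of the nodes other than the ancestor is thus at least $c_0^{3k}$ on the set where each node of level $i$ lies in $J_i$. Integrating out the intermediate levels shows that the leaves have joint density at least $c_0^{3k}$ on $[-2,0)^k$. When the leaves lie there, only their clusters contribute old points to $[0,2)$. So $\mathbb E(G)\ge c^{k+1}I_k$.

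*Step 2: we cut the old clusters.* For an old point $y\in[-2,0)$, let $m(y)$ be the number of points before $0$ in the subtree of $y$, including $y$. Call $y$ a *cut* if
$$\sigma_y\ge\frac1{2m(y)^2}.$$

Every old point of $[0,\infty)$ descends from a cut. Indeed, its line of descent has a last point before $-2$, and its last point before $0$ lies in $[-1,0)$. So the delays of the points of this line in $[-2,0)$ add up to more than $1$. The values of $m$ at these points are distinct positive integers, and $\sum_{m\ge1}1/(2m^2)<1$.

Let $y_1,\dots,y_k$ be the cuts that do not descend from another cut. Their subtrees, which we write $y_i+C_i$, are disjoint and contain all old points of $[0,\infty)$. Let $n=N^o([-3,0))$. Then $k\le\sum_im(y_i)\le n$, and
$$h(\sigma_{y_i})\le e^{\ell_{y_i}}/\sigma_{y_i}\le2m(y_i)^2e^{\ell_{y_i}}\le e^{\ell_{y_i}+2m(y_i)}.$$
Consequently
$$e^{-Z}\le e^{-(K_1-3)k}\,\frac{e^{-n}}{\prod_{i\le k}h(\sigma_{y_i})}.\tag{2.1}$$
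The right side depends only on the old clusters.

*Step 3: we remove the subtrees.* This is a form of the Mecke formula. Given $\mathcal F_{-2}$, there are finitely many old points in $[-2,\infty)$. Multiplying Poisson densities generation by generation shows that these points, together with the choice of their parents, have density
$$e^{-q}\prod_y e^{-p}h(\sigma_y),\qquad q=\sum_{x\in N,\ x<-2}\mu([-2-x,\infty)).$$
The reference measure is $\sum_j dy_1\cdots dy_j/j!$ for the positions and counting measure for the parents. A single cluster has the same density, with $p$ in place of $q$.

Consider an old forest together with an ordered $k$-tuple of distinct points of it in $[-2,0)$, none descending from another. Removing their subtrees leaves a smaller forest. The original data are in bijection with this smaller forest, parents $x_1,\dots,x_k$ in it, positions $y_1,\dots,y_k$, and clusters $C_1,\dots,C_k$. The density factorises into that of the smaller forest, the product $\prod_ih(y_i-x_i)$, and the densities of the $C_i$.

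If the smaller forest has $n'\le n$ points in $[-3,0)$, there are at most $(n')^k$ choices of parents. Bounding $e^{-n}$ by $e^{-n'}$ and summing over all such tuples, we get
$$\mathbb E\Bigg(\sum_{(y_1,\dots,y_k)}\frac{e^{-n}\,\widetilde G\big(\bigcup_i(y_i+C_i)\big)}{\prod_ih(\sigma_{y_i})}\ \Bigg|\ \mathcal F_{-2}\Bigg)\le I_k\,\sup_{x\ge0}x^ke^{-x}\le k!\,I_k.$$

When Step 2 selects $k$ cuts, they appear $k!$ times in this sum. By (2.1) and Step 1,
$$\mathbb E(Ge^{-Z}\mid\mathcal F_{-2})\le\sum_{k\ge0}e^{-(K_1-3)k}K^{k+1}\,\mathbb E(G).$$
It remains to take $K_1$ large. ∎

### 2.2 Application to sums over consecutive windows

We return to a general $\mu$. Sums such as $Z$ are controlled by the next lemma.

**Lemma 2.2.** *Let $\chi\ge0$ be a function on $[0,1]$ with $\mu(\chi\ge s)\le e^{1-s}$ for all $s>0$. Put $\chi_y=\chi(\sigma_y)$, with $\chi_y=0$ for ancestors. There is $K$, depending only on $\lambda$ and $p$, such that for every interval $I$ with $|I|\ge1$,*
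$$\mathbb P\Big(\sum_{y\in N\cap I}(1+\chi_y)>K|I|\Big)\le e^{-|I|}.$$

*Proof.* Use the weights $1+\chi_y$. Given the genealogy, the delays are independent with law $\mu/p$. So, for $0<z<1$,
$$\mathbb E(e^{z\widetilde W})\le\mathbb E(\rho^W),\qquad\rho=e^z\Big(1+\frac{ez}{p(1-z)}\Big).$$
This is finite for small $z$. Since $H\le\widetilde W$, the right side of (0.2) is at most $K|I|$ for a smaller $z$. Markov's inequality concludes the proof. ∎

For $f\in\mathcal B$, let $G_i=\int_i^{i+1}|f|\circ\theta_s\,ds$. This is a function of $N_{|[i-1,i+1)}$, and $\mathbb E(e^{G_i})\le2$ by Jensen's inequality.

**Proposition 2.3.** *For all $f\in\mathcal B$ and all integers $n\ge1$,*
$$\mathbb P\Big(\sum_{i=0}^{n-1}G_i>KnR(n)\Big)\le3e^{-n}.$$

*Proof.* We have $\max_{0\le i<n}G_i\le2n$ outside an event of probability at most $2ne^{-2n}\le e^{-n}$. This proves the result when $\mu$ has no density.

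Otherwise, let $Z_i=\sum_{y\in N\cap[i-4,i-1)}(K_1+\ell_y)$ and $\Delta_i=(G_i-Z_i)_+$. The variable $\Delta_i$ is $\mathcal F_{i+1}$-measurable. Proposition 2.1, shifted and applied to $e^{G_i}$, gives
$$\mathbb E(e^{\Delta_i}\mid\mathcal F_{i-3})\le1+2K_1.$$
Successive conditioning in each residue class modulo $4$, followed by Hölder's inequality, gives
$$\mathbb E\exp\Big(\frac14\sum_{i<n}\Delta_i\Big)\le(1+2K_1)^{n/4}.$$
So $\sum_{i<n}\Delta_i\le Kn$ outside an event of probability at most $e^{-n}$.

By the definition of $R$, the function $\chi=(\ell\wedge2n)/R(2n)$ satisfies the assumption of Lemma 2.2. When $G_i\le2n$,
$$G_i\le\Delta_i+(Z_i\wedge2n)\le\Delta_i+K_1R(2n)\sum_{y\in N\cap[i-4,i-1)}(1+\chi_y).$$
Each point occurs in at most three of these sums. We conclude by Lemma 2.2 with $I=[-4,n-2)$, and by (0.4). ∎

### 2.3 Application to an arbitrary horizon

To separate $T$ from $u$, we use regeneration at empty windows, as in Costa et al. (2020), and truncation of the cycles, as in Adamczak (2008).

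**Theorem 2.4.** *For every $\mu$, there is $K$ such that for all $T>0$ and $u\ge1$,*
$$\mathcal D(T,u)\le K\big(\sqrt{Tu}+uR(u)\big).$$

*Proof.* Call an integer $i$ *empty* if $N([i-1,i))=0$. Let $\tau=\tau_1<\tau_2<\cdots$ be the positive empty integers. Given $\mathcal F_i$, the integer $i+1$ is empty with probability at least $\exp(-\lambda-N([i-1,i)))$.

By Lemma 2.2 with $\chi=0$, outside an event of probability at most $e^{-n}$, at least half of the indices $0\le i<n$ satisfy $N([i-1,i))\le2K$. Each such index is followed by an empty one with conditional probability at least $e^{-\lambda-2K}$. Therefore
$$\mathbb P(\tau>n)\le e^{-n}+(1-e^{-\lambda-2K})^{n/2}.$$
Fix $f\in\mathcal B$ and put $U=\sum_{0\le i<\tau}G_i$. With Proposition 2.3, we find a constant $K_2$ such that
$$\mathbb P(\tau>n)+\mathbb P\big(U>K_2nR(n)\big)\le Ke^{-cn}\qquad(n\ge1).\tag{2.2}$$
The same bound holds, with another $K$, under $\mathbb P_0=\mathbb P(\cdot\mid0\text{ is empty})$.

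The process starts afresh at each empty integer. Let $Y_k=\int_{\tau_k}^{\tau_{k+1}}f\circ\theta_s\,ds$. The pairs $(\tau_{k+1}-\tau_k,Y_k)$ are independent, with the law of $(\tau,Y)$ under $\mathbb P_0$, where $Y=S_\tau(f)$. We have $|Y|\le U$, and Kac's cycle formula gives
$$\mathbb P(0\text{ is empty})\,\mathbb E_0(Y)=\mathbb E\,S_1(f)=0.$$

Let $v=\lceil K_3(u+\log(1+T))\rceil$ and $y=K_2vR(v)$. For $K_3\ge1$ large, (2.2) and a union bound show that, with probability at least $1-e^{-u}/2$, we have $U\circ\theta_i\le y$ for all integers $0\le i\le T$. On this event the two incomplete cycles contribute at most $2y$, so
$$S_T(f)\le2y+\sum_{k:\ \tau_{k+1}\le T}(Y_k\wedge y).\tag{2.3}$$

Since $R(n)\le n$, (2.2) bounds the fourth moments of $U$ and $\tau$. Since $R$ is nondecreasing, it also gives $\mathbb P_0(U\wedge y>K_2nR(v))\le Ke^{-cn}$ for every $n\ge1$. By the Cauchy–Schwarz inequality, there are constants $c_1$ and $M$ such that
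$$\mathbb E_0\big[(U^2+\tau^2)\,e^{c_1(U\wedge y)/R(v)}\big]\le M.$$

Let $0<z\le z_0=\min(c_1,1/M)/R(v)$ and $\zeta=z(Y\wedge y)-Mz^2\tau$. Then
$$\mathbb E_0(\zeta)\le-Mz^2,\qquad|\zeta|\le z(U+\tau),\qquad\zeta_+\le z(U\wedge y).$$
The inequality $e^\zeta\le1+\zeta+\zeta^2e^{\zeta_+}/2$ gives $\mathbb E_0(e^\zeta)\le1$. The products of the copies of $e^\zeta$ attached to successive cycles thus form a nonnegative supermartingale. By the maximal inequality, the sum in (2.3) is at most $MzT+(u+1)/z$ with probability at least $1-e^{-u-1}$. Taking $z=\min(z_0,\sqrt{u/T})$ yields
$$\mathcal D(T,u)\le K\big(\sqrt{Tu}+vR(v)\big).$$

If $\log(1+T)\le u$, then $vR(v)\le KuR(u)$ by (0.4). Otherwise $vR(v)\le v^2\le K\log^2(1+T)\le K'\sqrt T$. ∎

## 3 Applications of the two bounds

### 3.1 Proof of Theorem 0.1

By Theorems 1.2 and 2.4 and by (0.4), it is enough to find $\delta$ such that $r\ge cR$.

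*Case (a).* Let $I\subset[\delta,A]$ be an interval of length at most $e^{-j}/2$, where $e^{-j}\le a/4$. For $E=[0,e^{-j}]$, we have $\mu_\delta*\mathbb 1_E\ge\mu(I)$ on an interval of length $e^{-j}/2$. Hence
$$\gamma_j\ge\mu(I)^2/2.\tag{3.1}$$

If $h$ is nonincreasing on its first piece, then $th(t)\le\int_0^th<1$ there. If it is nondecreasing, it is bounded near $0$. In both cases we can choose $\delta$ such that $th(t)\le1$ on $(0,\delta)$.

For $s>0$, the set $\{\ell\ge s\}$ is then contained in $\{t\in[\delta,A]:h(t)\ge e^s/A\}$. Up to finitely many points, the latter consists of at most one interval per piece, each of length at most $Ae^{-s}$. With $j=\lfloor s\rfloor$, it is covered by a bounded number of subintervals of $[\delta,A]$ of length at most $e^{-j}/2$.

For $s$ larger than a constant $s_0\ge1$, (3.1) now gives $\gamma_j\ge c\,\mu(\ell\ge s)^2$. Thus $w_j\le K(1-\log\mu(\ell\ge s))$. The values $s\le s_0$ contribute at most $s_0$ to $R$, and $r\ge1$. So $R\le Kr$.

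*Case (b).* By the Riemann–Lebesgue lemma, $\mu$ has no density, so $R(u)=u$. Along some sequence $\xi\to\infty$,
$$\iint\big(1-\cos2\pi\xi(t'-t)\big)\,\nu(dt)\nu(dt')\to0.$$
This property passes to restrictions of $\nu$. We may therefore assume that $\nu$ is carried by an interval of length at most $a/16$ inside $[\delta,A]$, for some $\delta$.

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. Let $j$ be large enough that $\varepsilon=e^{-j}/a<1/2$, and put
$$E=\{x\in[0,a/4]:\|\xi x\|\le\varepsilon\},\qquad E'=\{x\in[a/16,3a/16]:\|\xi x\|\le\varepsilon/2\}.$$
Along the sequence, $|E|\to e^{-j}/2$ and $|E'|/|E|\to1/4$. The $\nu\otimes\nu$ measure of the pairs with $\|\xi(t'-t)\|\le\varepsilon/2$ tends to $\nu(\mathbb R)^2$. For these pairs and for $x\in E'$, we have $x+t'-t\in E$. Hence $\gamma_j\ge\nu(\mathbb R)^2/4$ for all large $j$, and $r(u)\ge cu$. ∎

### 3.2 Optimality of the Bernstein inequality

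Let $\epsilon_1,\epsilon_2,\dots$ be independent and uniform on $\{0,1\}$. Take for $\mu/p$ the law of
$$X=A\sum_{k\ge1}\epsilon_k2^{-k^2}.\tag{3.2}$$
This measure has no atoms and has bounded support, so it meets the assumptions of Reynaud-Bouret & Roy (2006). It satisfies (b), because $\|2^{m^2}X/A\|\le4^{-m}$. Therefore $\mathcal D(T,u)\asymp\sqrt{Tu}+u^2$ for $u_0\le u\le T$. In particular, for this process **the bound (0.3) is attained up to a constant** when $T$ is large and $\sqrt T\le u\le cT$.

The constants in (0.3) do not depend on the shape of $\mu$. The next result shows that any bound with this feature must contain the term $u^2$, even if it is only claimed for $C^\infty$ reproduction functions.

**Proposition 3.1.** *There are $c$ and $u_0$, depending only on $\lambda,p,A,a$, with the following property. If $\mu$ is carried by an interval of length $\varepsilon<1$ inside $[A/2,A]$, then for all $u_0\le u\le T$,*
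$$\mathcal D(T,u)\ge c\,u\min\big(u,\log(1/\varepsilon)\big).$$

*Proof.* Take $\delta=\min(a,A)/2$. Inequality (3.1), which holds for any $\mu$, gives $\gamma_j\ge p^2/2$ whenever $2\varepsilon\le e^{-j}\le a/4$. Apply Theorem 1.2. ∎

For a fixed piecewise monotone $h$, we can say exactly when there is no loss.

**Proposition 3.2.** *Under (a), the following are equivalent.*

1. *There is $K$ such that $\mathcal D(T,u)\le K(\sqrt{Tu}+u)$ for all $T,u\ge1$.*
2. *There is $q>1$ such that $h\in L^q([\eta,A])$ for every $\eta\in(0,A)$.*

*Both hold for every nonincreasing $h$, whatever its singularity at $0$.*

*Proof.* By Theorem 0.1 with $T=u$ and by Theorem 2.4, the first statement holds if and only if $R$ is bounded. This means that $\mu(\ell\ge s)$ decreases exponentially, or equivalently that $\int t^{q-1}h(t)^q\,dt<\infty$ for some $q>1$. Since $th(t)\le1$ near $0$, this is the second statement. ∎

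### 3.3 Speed of convergence in the ergodic theorem

By (0.4), $R$ is continuous. So for $T\ge1$ there is a unique $u_T\in[\sqrt T,T]$ with $u_TR(u_T)=T$. This is the worst speed of large deviations, and a single function attains it at all large horizons.

**Proposition 3.3.** *Assume (a) or (b), and that $R$ is unbounded. There is $f^*\in\mathcal B$ with the following property. For every $x>0$ there are $c_x,K_x>0$ such that, for all large $T$,*
$$e^{-K_xu_T}\le\mathbb P\big(S_T(f^*)\ge xT\big)\le\sup_{f\in\mathcal B}\mathbb P\big(S_T(f)\ge xT\big)\le e^{-c_xu_T}.$$

*Proof.* For small $\varepsilon$ and large $T$, Theorem 2.4 gives $\mathcal D(T,\varepsilon u_T)\le K(\sqrt\varepsilon+\varepsilon)T<xT$. This is the upper bound.

For the lower bound, choose $\delta$ as in Section 3.1 and let $g=\sup_jj\mathbb 1_{\Omega_j}$. Since $\mathbb P(\Omega_j)\le Ke^{-j}$, we have $\mathbb E(e^{g/2})<\infty$. So $f^*=(g-\mathbb Eg)/K_4$ belongs to $\mathcal B$ for some $K_4$.

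Let $v=Mu_T$. For $M$ large enough, depending on $x$,
$$\delta\,v\,r(v)\ge cMT\ge(K_4x+\mathbb Eg)\,T.$$
As $R$ is unbounded, $u_T=o(T)$ and $r(v)\to\infty$. Hence (1.1) applies for large $T$. Since $g\ge j\mathbb 1_{\Omega_j}$, it gives the result. ∎

For examples, let $h$ be piecewise monotone and bounded outside every neighbourhood of a point $t_0\in(0,A)$. Write $L_t=\log(1/|t-t_0|)$.

- Suppose that $h(t)\asymp|t-t_0|^{-1}\exp(-L_t^\beta)$ near $t_0$, with $0<\beta<1$. Then $-\log\mu(\ell\ge s)\sim s^\beta$. So $\mathcal D(T,u)\asymp\sqrt{Tu}+u^{2-\beta}$ for $u_0\le u\le T$, and $u_T\asymp T^{1/(2-\beta)}$.
- Suppose that $h(t)\asymp|t-t_0|^{-1}L_t^{-2}$ near $t_0$. Then $\mu(\ell\ge s)\asymp1/s$. So $\mathcal D(T,u)\asymp\sqrt{Tu}+u^2/\log u$ in the same range, and $u_T\asymp\sqrt{T\log T}$.
- For the measure (3.2), $u_T=\sqrt T$.

Every speed $T^\kappa$ with $1/2\le\kappa<1$ therefore occurs. By Proposition 3.2, the first two singularities cause no loss when they are placed at $0$ instead of $t_0$.

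Two questions remain open here. Outside cases (a) and (b), we do not claim that the bounds of Theorems 1.2 and 2.4 agree. We also do not determine the best dependence on the variance of $f$ when it is much smaller than $1$.
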